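# On the Instability of Approximate Message Passing with Non-Zero Mean Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate message passing can fail when the entries of the measurement matrix have a non-zero mean. Caltagirone, Krzakala and Zdeborová explained this by an instability of the Nishimori line under state evolution. We give a short proof of their result, based on a reflection symmetry and one exact identity for the bias of the estimate. It expresses both critical means through a single scalar function, and it gives non-convergence beyond the linear approximation. We also examine their side claim that the other transverse direction is always stable. We prove it for signal densities of at least $3/35$, and show that it fails for very sparse signals.

## I. Introduction

Approximate message passing (AMP) [1] estimates a signal $\mathbf s\in\mathbb R^N$ from $M=\alpha N$ measurements
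$$\mathbf y=F\mathbf s+\boldsymbol\xi ,$$
where $\boldsymbol\xi$ has iid $\mathcal N(0,\Delta)$ entries. For Gaussian matrices of zero mean, its behavior at large $N$ is given by a recursion called state evolution [2].

A small mean can destroy the convergence. Caltagirone, Krzakala and Zdeborová [3] studied this for
$$F_{\mu i}=\frac\gamma N+G_{\mu i},\qquad P=(1-\rho)\,\delta_0+\rho\,\mathcal N(0,1),$$
where the $G_{\mu i}$ are iid $\mathcal N(0,1/N)$, the $s_i$ are iid with law $P$, and $0<\rho<1$. Their main result concerns the Nishimori line, on which Bayes optimal inference takes place. This line is invariant for every $\gamma$. It becomes partly unstable above a value $\gamma_c^{(1)}$, and wholly unstable above a value $\gamma_c^{(2)}$. Their argument differentiates the state evolution in terms of cumulants up to order four, leaves the cancellations to the reader, and locates the thresholds numerically.

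Later work treated damping [4], mean removal [5] and sequential updates [6], and observed a related instability in bilinear problems [7]. We know of no later proof of the result of [3].

The purpose of this paper is to give a direct one. Symmetry removes the cross derivatives without computation, and identity (10) below gives the unstable eigenvalue. The stability analysis uses no outside theorem. The zero-mean theorem of [2] is needed only to connect the state evolution to the algorithm, a step that is heuristic in [3].

Two accompanying statements of [3] are false without further hypotheses: that the second transverse eigenvalue is always below one in modulus, and that the threshold for instability of the whole trajectory is independent of $\alpha$ when $\Delta=0$. For each we give a counterexample, and a corrected statement that covers the example $\rho=0.1$, $\alpha=0.3$ of [3].

## II. The algorithm and its scalar channel

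Let $f_1(\tau,R)$ and $f_2(\tau,R)$ be the mean and variance of the probability measure proportional to $P(dx)\,e^{-(x-R)^2/2\tau}$. We use Bayesian AMP [8] in the standard form where $F_{\mu i}^2$ is replaced by $1/N$. With a bar denoting the average of the entries of a vector, and $\hat\tau^t=(\Delta+\hat V^t)/\alpha$, it reads
$$
\begin{aligned}
\mathbf r^t&=\mathbf y-F\mathbf a^t+\frac{\hat V^t}{\Delta+\hat V^{t-1}}\,\mathbf r^{t-1},
&\mathbf R^t&=\mathbf a^t+\frac1\alpha F^{\mathsf T}\mathbf r^t,\\
\mathbf a^{t+1}&=f_1(\hat\tau^t,\mathbf R^t),
&\hat V^{t+1}&=\overline{f_2(\hat\tau^t,\mathbf R^t)} .
\end{aligned}\tag{1}
$$
We start from a constant vector $\mathbf a^0=a\mathbf 1$ and a number $\hat V^0>0$, with no memory term at $t=0$. The usual choice is $a=0$, $\hat V^0=\rho$.

Since $P$ is symmetric, $f_1$ is odd and $f_2$ is even in $R$. Differentiating the mean gives the classical identity
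$$\partial_Rf_1=f_2/\tau>0 .\tag{2}$$

The measure is also explicit. Put $v=\tau/(1+\tau)$ and $u=R/\sqrt{\tau(1+\tau)}$. Then $x=0$ with probability $p$, and otherwise $x=\sqrt v\,(u+\zeta)$ with $\zeta\sim\mathcal N(0,1)$, where
$$\frac p{1-p}=\frac{1-\rho}{\rho\sqrt v}\,e^{-u^2/2}.\tag{3}$$
Hence $f_1=\sqrt v\,(1-p)u$ and $f_2=v(1-p)(1+pu^2)$. The Gaussian decay of $p$ gives, for $k=1,2$ and locally uniformly in $\tau>0$,
$$|\partial_Rf_k|\le C,\qquad|\partial_\tau f_k|\le C(1+|R|).\tag{4}$$
These bounds justify the differentiations under expectations below.

From now on $s\sim P$ and $z\sim\mathcal N(0,1)$ are independent. When $R=s+\sqrt\tau z$, the measure above is the posterior law of $s$, so $\mathbb Ef_2$ is the minimum mean squared error $\mathrm{mmse}(\tau)$. In this case
$$\mathbb E[(1-p)\phi(u)]=\mathbb E[\phi(u);\,s\ne0]=\rho\langle\phi\rangle,\tag{5}$$
where $\langle\cdot\rangle$ is the average over $u\sim\mathcal N(0,1/\tau)$. Writing $m_k=\langle pu^k\rangle$, we obtain
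$$\Psi(\tau):=\frac{\mathrm{mmse}(\tau)}\tau=\rho\,\frac{1+m_2}{1+\tau}\le\frac\rho{\rho+\tau}.\tag{6}$$
The inequality compares the posterior mean with the best linear estimator.

## III. State evolution in the presence of a mean

Besides $\hat V^t$ we follow the error $\hat E^t=\overline{(\mathbf s-\mathbf a^t)^2}$ and the bias $\hat D^t=\overline{\mathbf s-\mathbf a^t}$. The state evolution of [3] is the map $(V,E,D)\mapsto(V^+,E^+,D^+)$ given by
$$V^+=\mathbb Ef_2(\tau,R),\qquad E^+=\mathbb E\big[(s-f_1(\tau,R))^2\big],\qquad D^+=\mathbb E[s-f_1(\tau,R)],\tag{7}$$
with
$$\tau=\frac{\Delta+V}\alpha,\qquad R=s+\mathcal Az+\gamma^2D,\qquad\mathcal A^2=\frac{E+\Delta+\gamma^2D^2}\alpha .$$
Let $(V^t,E^t,D^t)$ be its orbit from $(\hat V^0,\rho+a^2,-a)$. We show that *for each fixed $t$, the triple $(\hat V^t,\hat E^t,\hat D^t)$ converges almost surely to $(V^t,E^t,D^t)$ as $N\to\infty$.* The method is to absorb the rank-one part of $F$ into scalar shifts, as is customary in low-rank estimation [9].

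We use the following case of [2, Theorem 2], applied there to the matrix $G/\sqrt\alpha$. Fix constants $c_t$ and smooth Lipschitz functions $\eta_t$. Starting from $\mathbf q^0=\mathbf s-a\mathbf 1$ and $\mathbf r^{-1}=0$, iterate
$$
\begin{aligned}
\mathbf r^t&=G\mathbf q^t+\beta_t\mathbf r^{t-1}+\boldsymbol\xi+c_t\mathbf 1,
&\mathbf X^t&=\mathbf s-\mathbf q^t+\tfrac1\alpha G^{\mathsf T}\mathbf r^t,\\
\mathbf q^{t+1}&=\mathbf s-\eta_t(\mathbf X^t),
&\beta_{t+1}&=\tfrac1\alpha\,\overline{\eta_t'(\mathbf X^t)} .
\end{aligned}\tag{8}
$$
Then almost surely $\overline{\mathbf r^t}\to c_t$, and for every $\phi$ whose gradient grows at most linearly,
$$\overline{\phi(\mathbf s,\mathbf X^t)}\to\mathbb E\,\phi\Big(s,\;s+z\sqrt{(\varepsilon_t+\Delta+c_t^2)/\alpha}\Big),\qquad\varepsilon_t=\lim_{N\to\infty}\overline{(\mathbf q^t)^2}.$$

Choose $c_t=\gamma D^t$ and $\eta_t(X)=f_1(\tau^t,X+\gamma^2D^t)$, where $\tau^t=(\Delta+V^t)/\alpha$. By induction, the variance, error and bias of this reference iteration converge to the orbit of (7), and $\gamma\overline{\mathbf r^t}\to\gamma^2D^t$.

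Now substitute $F=G+\frac\gamma N\mathbf 1\mathbf 1^{\mathsf T}$ in (1) and use (2). The result is exactly (8), with $\mathbf q^t=\mathbf s-\mathbf a^t$ and the empirical choices
$$c_t=\gamma\hat D^t,\qquad\eta_t(X)=f_1\big(\hat\tau^t,X+\gamma\overline{\mathbf r^t}\big).$$
Say that the two iterations agree on a vector if its two versions differ by $o(\sqrt N)$ in norm, and on a scalar if they differ by $o(1)$. Almost surely $\|G\|=O(1)$, and the reference vectors have norm $O(\sqrt N)$. Agreement on $\mathbf q^t,\mathbf r^{t-1},\beta_t,\tau^t$ therefore implies agreement on $c_t,\mathbf r^t,\overline{\mathbf r^t},\mathbf X^t$, in that order. By (4) it then implies agreement on $\mathbf q^{t+1}$ and on the average of $f_2$, hence on $\beta_{t+1}$ and $\tau^{t+1}$. The initial data coincide, so the claim follows by induction.

## IV. Proof of the instability

Put $K=V-E$. The Nishimori line is the set $K=D=0$, with $V\ge0$ and $\tau>0$. On it $R=s+\sqrt\tau z$, so $f_1$ and $f_2$ are the conditional mean and variance of $s$. Conditioning on $R$ gives
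$$D^+=0,\qquad E^+=V^+=\mathrm{mmse}(\tau).$$
Thus the line is invariant, and the motion along it does not depend on $\gamma$.

The function $\mathrm{mmse}$ is continuous, smaller than $\rho$, and non-decreasing, since extra noise cannot improve estimation. The orbit from $V^0=\rho$ therefore decreases to a limit $V_*$. We call $[V_*,\rho]$ the *visited segment*, and write $[\tau_*,\tau_0]$ for the corresponding range of $\tau$. We have $V^+\le V$ for all $V\ge V_*$. Indeed, this is clear for $V\ge\rho$, for $V\in[V^{t+1},V^t]$ we have $V^+\le V^{t+1}$, and $V_*$ follows by continuity.

Transverse stability is governed by the Jacobian $\mathcal M=\partial(K^+,D^+)/\partial(K,D)$, taken on the line at fixed $V$.

**Theorem.**

1. *The matrix $\mathcal M$ is diagonal. Its entry $\lambda_K$ does not depend on $\gamma$, and its other entry is*
$$\lambda_D=-\gamma^2\Psi(\tau)=-\frac{\alpha\gamma^2V^+}{\Delta+V}.\tag{9}$$

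2. *The function $\Psi$ extends continuously by $\Psi(0)=\rho$, and attains its maximum $\alpha_c\in(\rho,1)$ at some $\tau_c>0$. The thresholds*
$$\gamma_c^{(1)}=\alpha_c^{-1/2},\qquad\gamma_c^{(2)}=\Big(\min_{[\tau_*,\tau_0]}\Psi\Big)^{-1/2}$$
*satisfy $1<\gamma_c^{(1)}\le\gamma_c^{(2)}<\infty$ and separate three regimes.*
   - *If $|\gamma|<\gamma_c^{(1)}$, then $|\lambda_D|<1$ on the entire line.*
   - *If $\gamma_c^{(1)}<|\gamma|<\gamma_c^{(2)}$, then $|\lambda_D|<1$ on part of the visited segment, while $|\lambda_D|>1$ near $\tau_c$. The value $\tau_c$ belongs to the line whenever $\Delta\le\alpha\tau_c$.*
   - *If $|\gamma|>\gamma_c^{(2)}$, then $|\lambda_D|>1$ on the entire visited segment, including the limit at its fixed point.*

3. *The threshold $\gamma_c^{(1)}$ depends only on $\rho$. At $\Delta=0$, reconstruction on the line is exact ($V_*=0$) if and only if $\alpha>\alpha_c$. For such $\alpha$, the threshold $\gamma_c^{(2)}$ is continuous at $\Delta=0$. Its value there is at least $\rho^{-1/2}$, with equality if and only if $\Psi(\rho/\alpha)\ge\rho$.*

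*a) The Jacobian.* The substitution $(s,z)\to(-s,-z)$ in (7) shows that $V^+$ and $E^+$ are even in $D$. Hence $\partial_DK^+=0$ on the line. The same substitution gives $\mathbb E[s-f_1(\tau,s+\mathcal Az)]=0$. Subtracting this from $D^+$ and using (2), we get an identity valid on and off the line:
$$\boxed{\;D^+=-\gamma^2\chi\,D,\qquad\chi=\frac1\tau\int_0^1\mathbb Ef_2\big(\tau,\,s+\mathcal Az+\theta\gamma^2D\big)\,d\theta>0.\;}\tag{10}$$
On the line $D=0$ and $\chi=\Psi(\tau)$, which gives both $\partial_KD^+=0$ and (9). Finally, $\gamma$ disappears from (7) when $D=0$, so it cannot enter $\lambda_K$. This proves part 1.

*b) The three regimes.* By (3), $p$ decreases with $\tau$ at fixed $u$. Therefore
$$\frac{m_2}{\sqrt\tau}=\frac1{\sqrt{2\pi}}\int p\,u^2e^{-\tau u^2/2}\,du$$
is positive, continuous and decreasing, and $m_2/\tau$ decreases strictly from $\infty$ to $0$. By (6),
$$\Psi-\rho=\rho\,\frac{m_2-\tau}{1+\tau}\quad\text{changes sign exactly once, from }+\text{ to }-.\tag{11}$$
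Moreover $p\le\sqrt{p/(1-p)}\le Cv^{-1/4}e^{-u^2/4}$, so
$$m_k=O(\tau^{1/4})\qquad(\tau\to0).\tag{12}$$
Thus $\Psi$ starts at $\rho$ and rises above it. By (6) it stays in $(0,1)$ and tends to zero at infinity. It therefore attains a maximum $\alpha_c\in(\rho,1)$, and its minimum on $[\tau_*,\tau_0]$ is positive. The three regimes are now read off from $|\lambda_D|=\gamma^2\Psi$. This proves part 2.

*c) Dependence on the parameters.* The function $\Psi$ involves only $\rho$, and so does $\gamma_c^{(1)}$.

If $\Delta=0$ and $\alpha\le\alpha_c$, the point $V=\alpha\tau_c$ satisfies $V\le V^+<\rho$. By monotonicity the orbit never passes below it, so $V_*>0$.

If $\alpha>\alpha_c$, the fixed point equation $\alpha\tau_*-\Delta=\tau_*\Psi(\tau_*)$ gives $\tau_*\le\Delta/(\alpha-\alpha_c)$. Hence $[\tau_*,\tau_0]$ equals $[0,\rho/\alpha]$ at $\Delta=0$, and tends to this interval as $\Delta\to0$. The continuity of $\Psi$ and (11) give the remaining claims. ∎

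The limit $\Psi(0)=\rho$ is the MMSE dimension of Wu and Verdú [10], and $\alpha_c$ is the known noiseless threshold of zero-mean AMP [8]. The first critical mean is thus the inverse square root of that threshold.

Consider the example $\rho=0.1$, $\alpha=0.3$, at $\Delta=0$. At $\tau_0=1/3$, equation (3) gives $p>4/5$ for $u^2\le3$, so
$$m_2>\tfrac{12}5\,\mathbb E[z^2;|z|\le1]>\tfrac13=\tau_0 .$$
By (11) and part 3, $\gamma_c^{(2)}=\sqrt{10}$. This is the value $3.162$ found numerically in [3].

The condition in part 3 cannot be dropped. It holds for large $\alpha$, but (6) gives $\Psi(\rho/\alpha)\le\alpha/(1+\alpha)$, so it fails for $\rho>1/2$ and $\alpha_c<\alpha\le1$. The threshold for instability *at the noiseless fixed point* is nevertheless $\rho^{-1/2}$ for every $\alpha>\alpha_c$, because $\lambda_D\to-\gamma^2\rho$ there.

## V. The other transverse direction

The eigenvalue $\lambda_K$ plays no part in the dependence on $\gamma$. It is asserted without proof in [3] that $|\lambda_K|<1$ always. We prove the following instead.

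- *If $\rho\ge3/35$, then $|\lambda_K|<1$ for all $V\ge V_*$, whatever $\alpha$ and $\Delta$.*
- *For every $\rho$, we have $\lambda_K<1$ for $V\ge V_*$, and $\lambda_K\to\rho/\alpha$ as $\tau\to0$.*
- *For small $\rho$, the eigenvalue $\lambda_K$ can be arbitrarily negative on the visited segment.*

*a) A formula for $\lambda_K$.* Let $w=R-s$ and $e=s-f_1$. At $D=0$, the quantity $K^+=\mathbb E[f_2-e^2]$ depends on $K$ only through the variance $\tau-K/\alpha$ of $w$. Differentiating the Gaussian density of $w$, and using $\mathbb E[e^2|R]=f_2$ on the line, gives
$$\lambda_K=\frac{\mathbb E[(w^2-\tau)(e^2-f_2)]}{2\alpha\tau^2}=\frac{\mathbb E\,\mathrm{Cov}(w^2,e^2\,|\,R)}{2\alpha\tau^2}.$$
Given $R$, the pair $(w,e)/\sqrt v$ equals $\big((1+\tau)u,\,-(1-p)u\big)$ with probability $p$, and $(\tau u-\zeta,\;pu+\zeta)$ otherwise. By the law of total covariance, the conditional covariance is
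$$v^2(1-p)\Big[2-4\tau pu^2+p\big(1-(1+2\tau)u^2\big)\big(1-(1-2p)u^2\big)\Big].$$
Write $n_k=\langle p^2u^k\rangle$. Equations (5) and (6) then give
$$\lambda_K=\frac{\rho H}{2\alpha(1+\tau)^2}=\frac{V^+}{\Delta+V}\cdot\frac HB,\tag{13}$$
where
$$H=2+m_0+2n_2-(2+6\tau)m_2+(1+2\tau)(m_4-2n_4),\qquad B=2(1+\tau)(1+m_2).$$
By (12), $H\to2$ and $\lambda_K\to\rho/\alpha$ as $\tau\to0$.

Formula (13) differs from Eq. (27) of [3]. The Gaussian case $\rho=1$ decides between them. There $V^+=v$ and $E^+=(\tau^2+\mathcal A^2)/(1+\tau)^2$ at $D=0$, so $\lambda_K=1/(\alpha(1+\tau)^2)$. This agrees with (13), whereas the formula of [3] gives $-\tau$ times this value.

*b) Bounds.* For $V\ge V_*$ we have $V^+/(\Delta+V)\le1$, so it suffices to compare $H$ with $\pm B$.

For the lower bound, $\langle u^2\rangle=1/\tau$ gives
$$B+H=4+m_0+2\langle u^2(p-\tau)^2\rangle-(1+2\tau)\langle p(2p-1)u^4\rangle .$$
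Since $(1-p)(2p-1)\le1/8$, equation (3) yields
$$\langle p(2p-1)u^4\rangle\le\frac18\Big\langle\frac{p\,u^4}{1-p}\Big\rangle=\frac{3(1-\rho)}{8\rho(1+\tau)^2}.$$
Hence $B+H>4-3(1-\rho)/(8\rho)$, which is non-negative for $\rho\ge3/35$.

For the upper bound, apply Gaussian integration by parts, $\langle\phi'\rangle=\tau\langle u\phi\rangle$, to $\phi=up$, $u^3p$ and $u^3p^2$. Since $\partial_up=-up(1-p)$, this gives
$$m_0+n_2=(1+\tau)m_2,\qquad m_4\le3m_2+n_4,\qquad3n_2\le(2+\tau)n_4 .$$
Using these in order, we find for every $\rho$
$$
\begin{aligned}
B-H&=2\tau+(3+7\tau)m_2-n_2-(1+2\tau)(m_4-2n_4)\\
&\ge2\tau+\tau m_2+(1+2\tau)n_4-n_2>0 .
\end{aligned}
$$

*c) A counterexample.* Take $\Delta=0$ and $\alpha=2\rho\ln(1/\rho)$, and consider the usual starting point $V=\rho$, where $\tau=1/(2\ln(1/\rho))$. With $u=z/\sqrt\tau$, equation (3) becomes
$$\frac p{1-p}=(1-\rho)\,v^{-1/2}\rho^{\,z^2-1}.$$
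As $\rho\to0$, we have $p\to1$ for $|z|<1$ and $p\to0$ for $|z|>1$. By dominated convergence,
$$\tau^2H=O(\tau)+(1+2\tau)\,\mathbb E[p(1-2p)z^4]\longrightarrow-\mathbb E[z^4;|z|<1]<0 .$$
Since $\rho/\alpha=\tau$, equation (13) gives $\lambda_K=\tau H/(2(1+\tau)^2)\to-\infty$. ∎

## VI. From state evolution back to AMP

Because (10) is exact, it also controls the full nonlinear recursion.

*Suppose that $\gamma^2\Psi(\tau_*)>1$, as holds whenever $|\gamma|>\gamma_c^{(2)}$. Then no orbit of (7) with $V^0>0$ and $D^0\ne0$ converges to $(V_*,V_*,0)$.*

Indeed, (10) shows that $D^t\ne0$ for all $t$. Assume that the orbit converges to this point. If $\tau_*>0$, then $\chi^t\to\Psi(\tau_*)$ by continuity. If $\tau_*=0$, we use $f_2/\tau\ge(1-p)/(1+\tau)$. On the event $s\ne0$, the argument of $f_2$ in (10) tends to $s$, so $p\to0$ by (3). Fatou's lemma then gives $\liminf\chi^t\ge\rho=\Psi(0)$. In both cases $|D^{t+1}|>|D^t|>0$ for all large $t$, which contradicts $D^t\to0$. ∎

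By Section III, the same conclusion holds for the large-$N$ limit of AMP started from any constant estimate $a\ne0$, however small. Here $N\to\infty$ is taken before $t\to\infty$. We make no claim about the finite-size success rates or the sequential updates that [3] studies by simulation.

## VII. Conclusions

The instability found in [3] follows from the symmetry of the prior and from the fact that each iteration multiplies the bias by $-\gamma^2$ times an average slope of the denoiser. On the Nishimori line this slope is $\mathrm{mmse}(\tau)/\tau$, and its extreme values give the two critical means. The other transverse direction does not feel the mean, but it has an instability of its own for very sparse signals. We have not determined the exact density at which that instability appears.

## References

[1] D. L. Donoho, A. Maleki and A. Montanari, "Message-passing algorithms for compressed sensing," *Proc. Natl. Acad. Sci.*, vol. 106, pp. 18914–18919, 2009.

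[2] M. Bayati and A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," *IEEE Trans. Inf. Theory*, vol. 57, pp. 764–785, 2011; arXiv:1001.3448.

[3] F. Caltagirone, F. Krzakala and L. Zdeborová, "On convergence of approximate message passing," arXiv:1401.6384, 2014.

[4] S. Rangan, P. Schniter, A. K. Fletcher and S. Sarkar, "On the convergence of approximate message passing with arbitrary matrices," arXiv:1402.3210.

[5] J. Vila, P. Schniter, S. Rangan, F. Krzakala and L. Zdeborová, "Adaptive damping and mean removal for the generalized approximate message passing algorithm," arXiv:1412.2005.

[6] A. Manoel, F. Krzakala, E. W. Tramel and L. Zdeborová, "Sparse estimation with the swept approximated message-passing algorithm," arXiv:1406.4311.

[7] C. Schülke, "Statistical physics of linear and bilinear inference problems," arXiv:1607.00675, Sec. 7.3.2.

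[8] F. Krzakala, M. Mézard, F. Sausset, Y. Sun and L. Zdeborová, "Probabilistic reconstruction in compressed sensing: Algorithms, phase diagrams, and threshold achieving matrices," *J. Stat. Mech.*, P08009, 2012.

[9] Y. Deshpande and A. Montanari, "Information-theoretically optimal sparse PCA," in *Proc. IEEE Int. Symp. Inf. Theory*, 2014.

[10] Y. Wu and S. Verdú, "MMSE dimension," *IEEE Trans. Inf. Theory*, vol. 57, no. 8, 2011.
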